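# Adversarial Influence Maximization and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of the influence maximization game of Khim, Jog, and Loh are needed to bring the average regret below a small constant, when a fixed share of an undirected $n$-vertex network may be seeded. The answer is a quantity from coding theory. For adversaries that are i.i.d. across rounds, it is the largest message length of a constant-query locally decodable code of length $\Theta(n)$, up to constant factors and changes in the constant parameters. For arbitrary oblivious adversaries, the same holds with codes whose decoder is told the preceding message bits. We show unconditionally that the number of rounds is at most $n^{1-c}$, polynomially fewer than the number of seeds, and that it exceeds every power of $\log n$. Directed networks require $\Omega(n)$ rounds.

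## 1 Introduction

A firm that advertises by word of mouth gives its product to a few customers and relies on their social ties to reach the rest. Choosing these customers is the influence maximization problem [2]. Since the firm rarely knows which ties will carry its message, it must learn from earlier campaigns. Khim, Jog, and Loh [1] model this as a repeated game in which an adversary opens an arbitrary set of edges while a player selects $k$ seeds. They bound the $(1-1/e)$-scaled regret after $T$ rounds by $O(k\sqrt{nT})$. For one seed in an undirected complete graph, they prove a lower bound of $\Omega(\sqrt T)$ on the unscaled regret.

The upper bound becomes informative only after about $k^2n$ campaigns. Work on learning from simulated cascades [2, 3, 4] takes a union bound over seed sets, which costs a factor $\ln\binom nk$. Neither approach helps a firm that seeds one percent of a large population and will run far fewer campaigns than it has seeds.

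In this paper, we ask how many campaigns such a firm needs in order to compete with the best fixed seed set. Two answers suggest themselves. There are $e^{\Theta(n)}$ seed sets, so one might expect $\Theta(n)$ rounds. On the other hand, each campaign exposes a constant share of the network, so one might expect $O(\log n)$ rounds. In undirected networks, both answers are wrong.

Our main contribution is a reduction in each direction between this question and the length of locally decodable codes [6]. If learning is slow, then the seed sets form a code, and the connected components are the sets of positions read by its decoder. Conversely, any constant-query code yields an adversary that forces linear regret for a number of rounds proportional to the message length. In particular, $n^{o(1)}$ rounds suffice against i.i.d. adversaries at every fixed accuracy if and only if constant-query codes require superpolynomial length. The closest earlier result is due to Briët, Dvir, and Gopi [7], who characterize these codes through slow uniform convergence of smooth functions. We use one of their lemmas.

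Section 2 defines the game and the codes. Section 3 states our results, and Section 4 describes what remains open. A closer comparison with earlier work and the proofs appear in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$. For a sign vector $b$, let $b_{<i}=(b_1,\dots,b_{i-1})$ and $b_Q=\prod_{j\in Q}b_j$. Constants in $O_\epsilon(\cdot)$ depend only on $\epsilon$. Throughout, $1\le k\le n/2$, and a *seed set* is a set of $k$ vertices.

## 2 Background and preliminaries

We first recall the game of [1], and then define the two quantities that we will compare.

### 2.1 Adversarial repeated games

A graph on a set $V$ of $n$ vertices and a number of rounds $T$ are known to both sides. In round $t$, the adversary opens an edge set $A_t$ and the player chooses a seed set $S_t$. The reward $f(A_t,S_t)$ is the fraction of vertices reachable from $S_t$ along open edges. In an undirected graph,
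$$f(A,S)=\sum_{C}\frac{|C|}{n}\,\mathbf 1\{S\cap C\neq\emptyset\},$$
where $C$ ranges over the components of $(V,A)$. The player sees the status of the edges incident to reached vertices, and hence learns the components that meet $S_t$.

An adversary is *oblivious* if it draws the whole sequence $(A_t)$ before play begins. It is *i.i.d.* if the sets $A_t$ are also independent and identically distributed. Edges within a round may be arbitrarily dependent. An adversary is *$q$-bounded* if its components always have at most $q$ vertices.

### 2.2 Minimax regret and the learning horizon

The $\alpha$-scaled pseudo-regret is
$$\overline R^{\,\alpha}_T=\max_{|S|=k}\ \mathbb E\sum_{t=1}^T\big(\alpha f(A_t,S)-f(A_t,S_t)\big),$$
and we write $\overline R_T$ when $\alpha=1$. The *learning horizon* $H_\epsilon(n,k)$ is the least integer $T_0\ge1$ such that, on the undirected complete graph,
$$\inf_{\text{player}}\ \sup_{\text{oblivious adversary}}\overline R_T\le\epsilon T\qquad\text{for all }T\ge T_0 .$$
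We write $H^{\rm iid}_\epsilon$ when the supremum is over i.i.d. adversaries, and $H^{(\alpha)}_\epsilon$ when the regret is scaled. Upper bounds for the complete graph hold for every undirected graph on $n$ vertices.

### 2.3 Locally decodable codes

A map $\mathrm{Enc}:\{\pm1\}^m\to\{\pm1\}^N$ is a *$(q,\gamma)$-code* if each $i\in[m]$ has a randomized decoder with the following property. For every message $b$, and every word that differs from $\mathrm{Enc}(b)$ in at most $\gamma N$ positions, the decoder nonadaptively reads at most $q$ positions of the word and returns $b_i$ with probability at least $\frac12+\gamma$. This is the usual binary locally decodable code [6].

A *sequential $(q,\gamma)$-code* is defined in the same way, except that the decoder receives $b_{<i}$ before choosing its queries.

Let $L_{q,\gamma}(N)$ and $L^{\rm seq}_{q,\gamma}(N)$ be the largest message lengths of such codes of length at most $N$, or zero if none exists. It is a long-standing open problem whether $L_{q,\gamma}(N)$ can grow polynomially for fixed $q$ and $\gamma$; see [9].

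## 3 Main results

For the upper bounds, we give a player strategy and extract a code from any instance on which it learns slowly. For the lower bounds, we hide a message in the adversary's distribution, so that the seed set encoding the message beats every seed set chosen without knowing it.

### 3.1 Undirected graphs

#### 3.1.1 Upper bounds

**Theorem 1 (Slow learning yields codes).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\epsilon\le\frac12$, let $q\ge c_1\frac{n}{k\epsilon}\ln\frac1\epsilon$ be an integer, and put $\gamma=c_2\epsilon/(q+n/k)$. Then*
$$H^{\rm iid}_\epsilon(n,k)\le \frac{c_1\ln(1/\epsilon)}{\epsilon^3}\big(1+L_{q,\gamma}(n)\big),\qquad H_\epsilon(n,k)\le \frac{c_1\ln(1/\epsilon)}{\epsilon^3}\big(1+L^{\rm seq}_{q,\gamma}(n)\big).$$
*For $q$-bounded adversaries, these bounds hold for every $q\ge1$.*

When $\epsilon$ is fixed and $n/k$ is bounded, $q$ and $\gamma$ may be taken to be constants.

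#### 3.1.2 Lower bounds

**Theorem 2 (Codes yield slow learning).** *Let $q\ge2$ and $0<\gamma\le\frac12$, and put $\epsilon_0=\gamma^2/(4^{q+2}q(q+1))$. Then*
$$H^{\rm iid}_{\epsilon_0}(n,k)\ge\epsilon_0L_{q,\gamma}(k/2),\qquad H_{\epsilon_0}(n,k)\ge\epsilon_0L^{\rm seq}_{q,\gamma}(k/2).$$
*For $q$-bounded adversaries, the same lower bounds hold at accuracy $\epsilon_0k/n$. All of these bounds remain valid if the player sees the whole of $A_t$ after round $t$.*

Theorems 1 and 2 characterize the learning horizon for proportional budgets. The following consequence is immediate.

**Corollary 1.** *Fix $\kappa\in(0,\frac12]$ and let $k=\lfloor\kappa n\rfloor$. Then $H^{\rm iid}_\epsilon(n,k)\le n^{o(1)}$ for every fixed $\epsilon>0$ if and only if $L_{q,\gamma}(N)\le N^{o(1)}$ for all fixed $q$ and $\gamma$.*

Sequential codes could in principle be much shorter than ordinary ones. When decoding is by exact parity checks, however, the gain is at most polynomial. We state this with bits in $\mathbb F_2$.

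**Proposition 1.** *Let $x:\mathbb F_2^m\to\mathbb F_2^N$. Suppose that for each $i$ and each $u\in\mathbb F_2^{i-1}$, there are at least $\beta N>0$ disjoint sets $Q$ of size at most $q$ for which $b_i+\sum_{j\in Q}x_j(b)$ is constant on $\{b:b_{<i}=u\}$. Then $L_{q^2,\beta^2/4}(N^2)\ge m$.*

#### 3.1.3 Explicit bounds

The next bound makes no reference to codes and covers small budgets as well.

**Theorem 3.** *For each $\epsilon>0$ there is $c>0$ such that, for all $2\le k\le n/2$,*
$$H_\epsilon(n,k)=O_\epsilon\Big(k\ln n\cdot\min\Big\{\frac1{\ln k},\ k^{-ck/n}\Big\}\Big).$$

**Remark 1.** This is $o\big(\ln\binom nk\big)$ whenever $k\to\infty$. To see this, use the first term when $n/k\ge\sqrt{\ln k}$ and the second otherwise. Thus counting seed sets never gives the correct horizon for a growing budget.

We now insert what is known about codes. Ball, Podolskii, and Prior [9, Theorem 3] construct $(3,\gamma)$-codes of length $2^{2^{O((\log\log m)^2)}}$ for a constant $\gamma>0$. The Hadamard code is a $(2,\frac16)$-code of length $2^m$. In the other direction, for fixed $\gamma$ we have $L_{2,\gamma}(N)=O(\log N)$ [10] and $L_{3,\gamma}(N)\le N^{1/3}(\log N)^{O(1)}$ [11]. Theorems 1–3 therefore give the following.

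**Corollary 2.** *Fix $\kappa\in(0,\frac12]$, let $k=\lfloor\kappa n\rfloor$, and fix a sufficiently small $\epsilon>0$. For some $c>0$ and all large $n$,*
$$\exp\exp\big(c\sqrt{\ln\ln n}\big)\le H^{\rm iid}_\epsilon(n,k)\le H_\epsilon(n,k)\le n^{1-c}.$$
*For $2$-bounded i.i.d. adversaries, the horizon is $\Theta(\log n)$. For $3$-bounded i.i.d. adversaries, it lies between $\exp\exp(c\sqrt{\ln\ln n})$ and $n^{1/3}(\log n)^{O(1)}$.*

**Remark 2.** The lower bound exceeds every power of $\log n$, and it arises as soon as influence can spread through groups of three. This conclusion does not depend on the recent preprint [9]. Efremenko's three-query codes [8], of length $\exp\exp O(\sqrt{\log m\log\log m})$, already give the lower bound $\exp\big(c(\ln\ln n)^2/\ln\ln\ln n\big)$.

#### 3.1.4 Scaled regret

The factor $1-1/e$ enters [1] through the greedy algorithm. It is also a statistical threshold, even for a player with unlimited computation.

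**Theorem 4.**

*(a) For every $\epsilon>0$, we have $H^{(1-1/e)}_\epsilon(n,k)=O_\epsilon(\ln(n/k))$.*

*(b) For every $\alpha\in(1-1/e,1]$, there are a prime $p$ and an $\epsilon>0$ such that $H^{(\alpha)}_\epsilon(p^{m+1},p^m)>m$ for all $m\ge1$.*

Hence $1-1/e$ is the largest ratio at which every proportional budget can be learned in a number of rounds independent of $n$.

### 3.2 Directed graphs

The savings in Theorem 3 depend on the edges being undirected.

**Theorem 5.** *On the directed complete graph, for every $T\le k/2$ and every player, some i.i.d. adversary forces $\overline R_T\ge T/8$.*

## 4 Discussion

We have shown that, for proportional budgets, finding the learning horizon of an undirected network is the same problem as finding the best length of a constant-query code. The gap in Corollary 2 for i.i.d. adversaries is therefore the gap in present knowledge about those codes, and progress on either problem transfers to the other.

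Three limitations remain. First, we do not know whether sequential and ordinary codes are polynomially related when the decoder may err on uncorrupted words, since Proposition 1 treats only exact parity checks. Second, when $k=o(n)$, the number of queries in Theorem 1 grows, and our two reductions no longer match. Third, our strategies for unscaled regret are not computationally efficient, and we have not optimized their dependence on $\epsilon$.

## Appendix A. Related work

Most regret bounds for online influence maximization assume a parametric cascade model, as in [17]. The sample bounds of [3, 4] concern relative error and complete simulations, and their improvements on [2] use independence or variance assumptions. They are therefore not directly comparable with our additive guarantee for arbitrary edge sets. Eckles et al. [5] allow an additive error of $\epsilon n$ and reach the ratio $1-1/e$ from $\tilde O_\epsilon(k^2)$ single-seed spreads in the independent cascade model. Recent algorithms [18, 19] remove the budget from the running time needed to approach that ratio in a known model.

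Briët, Dvir, and Gopi [7] prove that constant-query codes correspond to distributions over smooth functions on the cube whose sample means converge slowly in the supremum norm. This does not settle our question in either direction. Slow uniform convergence need not obstruct optimization, and our lower bound must use only the rewards of vertex partitions against a player who may choose any seed set. For the upper bound, large components make the rewards nonsmooth, the feedback is partial, and the rounds need not be independent.

Several of our tools are borrowed:

- Covering large components with a few random seeds appears in [5], and exploring once per block appears in [16].
- The second half of Appendix C.1 adapts the sequential fat-shattering argument described in [12].
- The subsampling in Appendix C.2 and the passage from decoders to matchings in Lemma 1 follow ideas of [6].
- The estimators in Appendix C.2 are the Good–Toulmin estimator and its smoothing from [13].
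- Theorem 4(a) uses a standard concave relaxation of coverage, in the spirit of [15]. Theorem 4(b) uses a version of Feige's partition systems [14].

## Appendix B. Proofs

This appendix proves one general proposition for the upper bounds and one for the lower bounds. Appendices C and D apply them.

### B.1 Upper bounds

Fix $\epsilon\le\frac14$ and an integer $q\ge1$. Assume either that $q\ge q_\epsilon:=\lceil\frac{n}{k\epsilon}\ln\frac1\epsilon\rceil$ or that the adversary is $q$-bounded. Put $\sigma=q+n/k$. We will obtain average regret $O(\epsilon)$, and the theorems follow by rescaling $\epsilon$.

**Large components.** Let $f^-(A,S)$ be the contribution to $f(A,S)$ of components with at most $q$ vertices. To *perturb* a seed set $P$, replace each seed independently, with probability $\epsilon$, by a uniform vertex. Then add arbitrary vertices if needed to restore the size to $k$. Call the result $\widetilde P$.

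A component meeting $P$ meets $\widetilde P$ with probability at least $1-\epsilon$. So does every component with more than $q$ vertices, because $(1-\epsilon|C|/n)^k\le\epsilon$. If $\ell$ is the fraction of vertices in such large components, then $\mathbb Ef(A,\widetilde P)\ge f^-(A,P)+\ell-\epsilon$, while $f(A,S)\le f^-(A,S)+\ell$. For $\alpha\in(0,1]$, it follows that
$$\alpha f(A,S)-\mathbb Ef(A,\widetilde P)\le\alpha f^-(A,S)-f^-(A,P)+\epsilon.\tag{1}$$

**Reward estimates.** To *explore*, play a uniformly random seed set. It meets a component $C$ with a probability $\pi_C\ge1-e^{-k|C|/n}$ that depends only on $|C|$. From the components that it meets, form
$$g(S)=\sum_{C\text{ met},\ |C|\le q}w_C\,\mathbf 1\{S\cap C\ne\emptyset\},\qquad w_C=\frac{|C|}{2n\pi_C},$$
for all $S\subseteq V$. Then $\mathbb Eg(S)=\frac12f^-(A,S)$.

The inequality $z/(1-e^{-z})\le1+z$ gives $w_C\le\frac12(|C|/n+1/k)$. At most $k$ components are met, so
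$$\sum_Cw_C\le1,\qquad w_C\le\frac\sigma n,\qquad\text{and the sets }C\text{ are disjoint, with }|C|\le q.\tag{2}$$
Let $\mathcal G$ be the finite family of estimates that can arise.

In the *auxiliary game*, a learner proposes a seed set $P_i$, receives $g_i(P_i)$, and then sees the whole function $g_i\in\mathcal G$. Any such learner gives a player.

> **Block strategy**
>
> Given: a learner for the auxiliary game.
>
> Put $B=\lceil1/\epsilon\rceil$ and form $m=\lfloor T/B\rfloor$ blocks of $B$ consecutive rounds. In block $i$:
>
> 1. Obtain the proposal $P_i$ from the learner.
> 2. Explore in one uniformly chosen round, obtaining $g_i$.
> 3. Play a perturbation of $P_i$ in every other round.
> 4. Give $g_i$ to the learner.
>
> Play arbitrarily in the leftover rounds.

**Proposition 2.** *Let $m_0\ge1/\epsilon$ be an integer and let $\xi\ge0$. Suppose that for every $m\ge m_0$, some learner guarantees*
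$$\alpha\max_S\sum_{i\le m}g_i(S)-\mathbb E\sum_{i\le m}g_i(P_i)\le\xi m$$
*on every sequence in $\mathcal G$. Then the block strategy has $\overline R_T^{\,\alpha}\le(2\xi+3\epsilon)T$ for all $T\ge m_0B$.*

*Proof.* Condition on the adversary's sequence and fix $S$. Exploration and leftover rounds cost at most $m+B\le2\epsilon T$. By (1), the regret against $S$ is at most
$$3\epsilon T+\mathbb E\sum_i\sum_{t\in\text{block }i}\big(\alpha f^-(A_t,S)-f^-(A_t,P_i)\big).$$
The estimate $g_i$ is independent of $P_i$ and has mean $\frac1{2B}\sum_{t\in\text{block }i}f^-(A_t,\cdot)$. The last expectation therefore equals $2B\,\mathbb E\sum_i(\alpha g_i(S)-g_i(P_i))$. Since the sequence $(g_i)$ does not depend on the learner's choices, this is at most $2B\xi m\le2\xi T$. ∎

For a uniform $b\in\{\pm1\}^m$, define
$$\mathfrak R_m=\max_{(g_i)}\mathbb E\max_{|S|=k}\sum_{i=1}^mb_ig_i(S),\qquad\mathfrak R^{\rm seq}_m=\max_{(g_u)}\mathbb E\max_{|S|=k}\sum_{i=1}^mb_ig_{b_{<i}}(S).$$
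The first maximum is over sequences in $\mathcal G$. The second is over assignments of a function $g_u\in\mathcal G$ to each prefix $u$. We use three known results.

**Fact 1** [12]. The $m$-round auxiliary game has a randomized learner whose expected unscaled regret is at most $2\mathfrak R^{\rm seq}_m$.

**Fact 2** [12]. Consider $W$ sequences $(s_i)_{i\le m}$ with values in $[-1,1]$, where each $s_i$ is a function of $b_{<i}$. Then $\mathbb E\max_s\sum_ib_is_i\le\sqrt{2m\ln W}$.

**Fact 3** [7, Lemma 1.11]. Suppose a map $\{\pm1\}^m\to\{\pm1\}^n$ has nonadaptive $q$-query decoders, each of which reads any given position with probability at most $\sigma/n$. Suppose they succeed on uncorrupted codewords with probability at least $\frac12+\eta$, averaged over a uniform message and index. Then there is a $q$-query locally decodable code of length $n$ with $\Omega(\eta^2m/\log(1/\eta))$ message bits, tolerated error fraction $\Omega(\eta/\sigma)$, and advantage $\Omega(\eta)$.

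### B.2 Lower bounds

Each lower bound uses a random message $b$, an adversary indexed by $b$, and a seed set $S_b$. For any player, averaging over $b$ shows that one of these adversaries has
$$\overline R^{\,\alpha}_T\ge\mathbb E\sum_t\big(\alpha f(A_t,S_b)-f(A_t,S_t)\big),\tag{3}$$
where the expectation includes $b$. We let the player see all past edge sets.

A *signed matching* $M$ is a family of disjoint sets $Q\subseteq[k]$ with $2\le|Q|\le q$, each carrying a sign $\chi_Q$. For $x\in\{\pm1\}^k$, put
$$\Phi_M(x)=\frac1k\sum_{Q\in M}|Q|\,2^{-|Q|}\chi_Q\,x_Q\ \in\ \big[-\tfrac14,\tfrac14\big].$$
The next proposition realizes $\pm\Phi_M$ as an expected reward, in such a way that a player who does not know the sign gains nothing.

**Proposition 3.** *Let $r\ge1$ be an integer with $2rk\le n$, and put $\Delta=\frac{rk}{(q+1)n}$. There are seed sets $S(x)$, for $x\in\{\pm1\}^k$, with the following property. Each signed matching $M$ has a number $v_M$ and two distributions $D_{M,\zeta}$, $\zeta=\pm1$, on edge sets whose components have at most $qr$ vertices. Their mean rewards $F_{M,\zeta}$ satisfy*
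$$F_{M,\zeta}(S(x))=v_M+\zeta\Delta\Phi_M(x),\tag{4}$$
*and, for every seed set $S$,*
$$\tfrac12\big(F_{M,1}(S)+F_{M,-1}(S)\big)\le v_M,\qquad F_{M,\zeta}(S)\le v_M+\Delta/4.\tag{5}$$

*Proof.* Choose disjoint clusters $U_{j,+1}$ and $U_{j,-1}$ of $r$ vertices for each $j\in[k]$. Edges within a cluster are always open. Vertices outside the clusters are always isolated. Let $S(x)$ contain one vertex of each $U_{j,x_j}$.

The distribution $D_{M,\zeta}$ mixes two kinds of rounds.

- With probability $q/(q+1)$, it plays a *pair round*, which joins $U_{j,+1}$ to $U_{j,-1}$ for every $j$.
- Otherwise it plays a *test round*. For each $Q\in M$, it draws $\omega\in\{\pm1\}^Q$ uniformly subject to $\prod_{j\in Q}(-\omega_j)=-\zeta\chi_Q$. It then joins the clusters $U_{j,\omega_j}$, $j\in Q$, into one component.

All sets $S(x)$ earn the same reward in a pair round. In a test round, $S(x)$ misses the component built from $Q$ exactly when $\omega_j=-x_j$ for all $j\in Q$. This has probability $2^{-|Q|}(1-\zeta\chi_Qx_Q)$, and the component has $r|Q|$ vertices. Since $|Q|\ge2$, each $\omega_j$ is uniform, so the expected contribution of the unjoined clusters depends on neither $x$ nor $\zeta$. Summing over $Q$ proves (4).

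For (5), suppose that $S$ misses a pair $U_{j,+1}\cup U_{j,-1}$. There are $k$ seeds and $k$ pairs, so some seed lies outside the clusters or shares its pair with another seed. Move that seed to the missed pair. This gains at least $(2r-1)/n\ge r/n$ in a pair round and loses at most $qr/n$ in a test round. Hence neither $F_{M,1}$ nor $F_{M,-1}$ decreases.

After finitely many moves, each pair contains exactly one seed. Thus a single $x$ satisfies $F_{M,\zeta}(S)\le F_{M,\zeta}(S(x))$ for both signs, and (5) follows from (4). ∎

## Appendix C. Additional upper bound proofs

### C.1 Proof of Theorem 1

**I.i.d. adversaries.** Suppose $\mathfrak R_m>\epsilon m$, as witnessed by $g_1,\dots,g_m$. Encode $b$ by the indicator, written in signs, of a seed set $S_b$ that maximizes $\sum_ib_ig_i(S)$.

Decoder $i$ selects each set $C$ of $g_i$ with probability $w_C$, and selects nothing with the remaining probability. It reads the selected positions. It returns $+1$ if it finds a seed, and a fair sign otherwise. Its mean output is $g_i(S_b)$, so its average success probability exceeds $\frac12+\frac\epsilon2$.

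By (2), the decoder makes at most $q$ queries and reads each position with probability at most $\sigma/n$. Fact 3 now gives a $(q,\gamma)$-code with $\Omega(\epsilon^2m/\ln(1/\epsilon))$ message bits, where $\gamma$ is a small absolute multiple of $\epsilon/\sigma$. Consequently, $\mathfrak R_m\le\epsilon m$ for some
$$m=O\big(\epsilon^{-2}\ln(1/\epsilon)\,(1+L_{q,\gamma}(n))\big).$$

The player explores for $m$ rounds, selects $P$ maximizing $\sum_ig_i(P)$, and thereafter plays perturbations of $P$. The estimates are i.i.d. with mean $\bar g=\frac12\mathbb Ef^-(A_1,\cdot)$. Since $\mathbb E\sum_ig_i(P)\ge m\max_S\bar g(S)$, symmetrization gives
$$\max_S\bar g(S)-\mathbb E\bar g(P)\le\mathbb E\max_S\Big(\frac1m\sum_ig_i(S)-\bar g(S)\Big)\le\frac{2\mathfrak R_m}m\le2\epsilon .$$
By (1), $\overline R_T\le m+5\epsilon T$. This is at most $6\epsilon T$ for all $T\ge m/\epsilon$.

**Oblivious adversaries.** For a nonempty family $\mathcal V$ of seed sets, let $d(\mathcal V)$ be the largest $d$ for which there are functions $g_u\in\mathcal G$, levels $s_u\in[0,1]$, and sets $S_b\in\mathcal V$ with
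$$b_i\big(g_{b_{<i}}(S_b)-s_{b_{<i}}\big)\ge\epsilon/2\qquad\text{for all }b\in\{\pm1\}^d,\ i\in[d].$$
The sets $S_b$ must be distinct, so $d(\mathcal V)$ is finite. Put $d(\emptyset)=-1$, and let $d_*$ be the value for the family of all seed sets.

We first show that $d_*\le L^{\rm seq}_{q,\gamma}(n)$ whenever $\gamma\le\epsilon/(8\sigma)$. Encode $b$ by the indicator of $S_b$. Given $u=b_{<i}$, select and read a set of $g_u$ as above. Let $h\in\{0,1\}$ indicate whether a seed is found, and return a random sign with mean $h-s_u$.

On the codeword, $\mathbb Eh=g_u(S_b)$. By (2), corrupting $\gamma n$ positions changes $\mathbb Eh$ by at most $\gamma\sigma$. The output thus has correlation at least $\epsilon/2-\gamma\sigma\ge2\gamma$ with $b_i$, as required.

We next bound $\mathfrak R_m^{\rm seq}$ in terms of $d_*$. Given $g$ and a nonempty $\mathcal V$, let $s=s(\mathcal V,g)$ be the largest value of $g$ on $\mathcal V$ such that $\{S\in\mathcal V:g(S)\ge s\}$ still has dimension $d(\mathcal V)$. Define
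$$\mathcal V^{+}=\{S\in\mathcal V:g(S)>s\},\qquad\mathcal V^{-}=\{S\in\mathcal V:g(S)\le s-\epsilon\},\qquad\mathcal V^0=\mathcal V.$$
Maximality of $s$ gives $d(\mathcal V^+)<d(\mathcal V)$. Also $d(\mathcal V^-)<d(\mathcal V)$. Otherwise, placing $g$ with level $s-\epsilon/2$ above the witnesses for $\{g\ge s\}$ and $\mathcal V^-$ would give dimension $d(\mathcal V)+1$. For the empty family, put $s=0$.

Fix an assignment $(g_u)$. A string $e\in\{+,-,0\}^m$ defines levels as follows. Start with the family $\mathcal V$ of all seed sets. At step $i$, record $s^e_i=s(\mathcal V,g_{b_{<i}})$ and replace $\mathcal V$ by $\mathcal V^{e_i}$. Each $s_i^e$ depends only on $b_{<i}$.

Given $b$ and $S$, choose $e_i=\pm$ when $S\in\mathcal V^\pm$, and $e_i=0$ otherwise. The set $S$ always remains in the family, so at most $d_*$ entries of $e$ are nonzero. At the other entries, $|g_{b_{<i}}(S)-s_i^e|\le\epsilon$.

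Put $D=d_*+1$. For $m\ge D$, at most $(6m/D)^D$ strings have $d_*$ or fewer nonzero entries. Fact 2 gives
$$\mathfrak R^{\rm seq}_m\le\epsilon m+D+\sqrt{2mD\ln(6m/D)}.$$
This is at most $3\epsilon m$ once $m$ exceeds a sufficiently large constant times $D\epsilon^{-2}\ln(1/\epsilon)$. Fact 1 and Proposition 2, with $\xi=6\epsilon$, complete the proof. ∎

### C.2 Proof of Theorem 3

Take $q=q_\epsilon$, so that $\sigma/n=O_\epsilon(1/k)$. If $k$ is bounded in terms of $\epsilon$, then Fact 2 gives $\mathfrak R_m^{\rm seq}\le\sqrt{2mk\ln n}$, and Fact 1 and Proposition 2 suffice. We may therefore assume that $k$ is large.

We will approximate $g(S)$ from a small random subset of $S$. For this we need a sampling rate $\rho\in(0,1)$ and a function $\psi$ such that $\psi(0)=1$ and
$$|\psi(j)|\le k^{1/3}\quad(0\le j\le q),\qquad\big|\mathbb E\,\psi(\mathrm{Bin}(h,\rho))\big|\le\epsilon\quad(1\le h\le q).\tag{6}$$
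Write $\tau=(1-\rho)/\rho$. There are two choices.

*First choice.* Let $\rho=k^{-1/(3q)}$ and $\psi(j)=(-\tau)^j$. Then $|\psi(j)|\le\rho^{-q}=k^{1/3}$, and the expectation in (6) is $(1-\rho-\rho\tau)^h=0$.

*Second choice.* Let $\Lambda$ be Poisson with mean $\lambda=2\ln(1/\epsilon)$. Put $\rho=3\lambda/\ln k$ and $\psi(j)=(-\tau)^j\,\mathbb P(\Lambda\ge j)$. Then $|\psi(j)|\le\mathbb E\rho^{-\Lambda}\le e^{\lambda/\rho}=k^{1/3}$. Moreover,
$$\mathbb E\psi(\mathrm{Bin}(h,\rho))=(1-\rho)^h\,\mathbb E\sum_{j\le\Lambda}(-1)^j\binom hj=(1-\rho)^h\,\mathbb E\Big[(-1)^\Lambda\binom{h-1}\Lambda\Big]=(1-\rho)^he^{-\lambda}\mathrm{Lag}_{h-1}(\lambda),$$
where $\mathrm{Lag}_{h-1}$ is the Laguerre polynomial. The classical bound $|\mathrm{Lag}_{h-1}(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ [20, 22.14.12] gives (6).

With either choice, define
$$\hat g(S')=\sum_Cw_C\big(1-\psi(|S'\cap C|)\big),$$
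clipped to $[0,1]$. Let $S'$ retain each element of $S$ independently with probability $\rho$. Before clipping, $\hat g(S')$ estimates $g(S)$ with bias at most $\epsilon$. The sets $C$ are disjoint, so the summands are independent. Their total variance is at most $k^{2/3}\sum_Cw_C^2\le k^{2/3}\sigma/n\le\epsilon^2$. Hence $\mathbb E|\hat g(S')-g(S)|\le2\epsilon$.

For any $g_1,\dots,g_m$ and any $S$, two applications of Markov's inequality now produce a set $S'$ with
$$|S'|\le2\rho k,\qquad\sum_i|\hat g_i(S')-g_i(S)|\le4\epsilon m.$$
There are at most $(n+1)^{2\rho k}$ sets of this size. Applying Fact 2 to the sequences $\hat g_{b_{<i}}(S')$ gives
$$\mathfrak R_m^{\rm seq}\le4\epsilon m+\sqrt{4m\rho k\ln(n+1)}.$$
By Fact 1 and Proposition 2, the average regret is $O(\epsilon)$ after $O_\epsilon(\rho k\ln n)$ rounds. Taking the smaller of the two rates $\rho$ proves the theorem. ∎

### C.3 Proof of Theorem 4(a)

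Take $q=q_\epsilon$. For a probability vector $y$ on $V$, let $\phi_i(y)=\sum_Cw_C(1-e^{-ky(C)})$, using the sets and weights of $g_i$. This function is concave. By (2), its partial derivatives lie in $[0,G]$, where $G=k\sigma/n=O_\epsilon(1)$.

Run exponential weights on the gradients, starting from the uniform vector, with learning rate $\eta$. The uniform distribution $y_S$ on a seed set has relative entropy $\ln(n/k)$ with respect to the starting point. The standard bound for the iterates $y_i$ is therefore
$$\sum_{i\le m}\big(\phi_i(y_S)-\phi_i(y_i)\big)\le\frac{\ln(n/k)}\eta+\frac{\eta G^2m}8.$$

Let $P_i$ consist of $k$ independent draws from $y_i$, padded to size $k$. Then $\mathbb Eg_i(P_i)\ge\phi_i(y_i)$, while $\phi_i(y_S)\ge(1-1/e)g_i(S)$. With the best $\eta$, the scaled regret in the auxiliary game is at most $G\sqrt{m\ln(n/k)/2}$. Proposition 2 finishes the proof. ∎

## Appendix D. Additional lower bound proofs

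### D.1 Proof of Theorem 2

Put $\theta=\gamma^2/(2q4^q)$. We first convert decoders into signed matchings.

**Lemma 1.** *Given a $(q,\gamma)$-code with $m$ message bits and length $N\le k/2$, there are a map $x:\{\pm1\}^m\to\{\pm1\}^k$ and signed matchings $M_i$ such that, for uniform $b$,*
$$\mathbb E\big[b_i\Phi_{M_i}(x(b))\big]\ge\theta\qquad\text{for every }i.$$
*For a sequential code, there are instead matchings $M_u$ such that $\mathbb E[b_i\Phi_{M_u}(x(b))\mid b_{<i}=u]\ge\theta$ for every prefix $u$.*

*Proof.* Let $x(b)$ consist of $\lfloor k/(2N)\rfloor\ge k/(4N)$ copies of $\mathrm{Enc}(b)$, followed by at least $k/2$ padding entries equal to $+1$.

Fix a decoder. In the sequential case, condition all expectations on its prefix. In both cases, $\mathbb Eb_i=0$.

At most $\gamma N$ positions are read with probability greater than $q/(\gamma N)$. Answer those queries with $+1$ without reading them. This is an allowed corruption, so the output still has correlation at least $2\gamma$ with $b_i$. Run the modified decoder on a uniformly chosen copy. It reads each position of $x(b)$ with probability at most $4q/(\gamma k)$.

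Let $p_J$ be the probability that it reads exactly the set $J$, and put $a_Q=|\mathbb E[b_i\,x(b)_Q]|$. For nonempty $J$, let $Q(J)$ maximize $a_Q$ over the nonempty subsets of $J$. Given $J$, the mean output is a function of at most $q$ signs, and its Fourier coefficients are at most one in absolute value. Since $a_\emptyset=0$,
$$2\gamma\le2^q\sum_{J\ne\emptyset}p_J\,a_{Q(J)}.$$

Go through the sets $Q(J)$ in decreasing order of $a_{Q(J)}$, keeping each one that is disjoint from those already kept. Charge $J$ to a kept set $Q$ that meets $Q(J)$ and has $a_Q\ge a_{Q(J)}$. Every $J$ charged to $Q$ meets $Q$, so their total probability is at most $4q^2/(\gamma k)$. Hence
$$\sum_{Q\text{ kept}}a_Q\ge\frac{\gamma^2k}{2^{q+1}q^2}.$$

Add a distinct padding position to each kept singleton, which leaves $a_Q$ unchanged. Choose $\chi_Q$ so that $\chi_Q\mathbb E[b_i\,x(b)_Q]=a_Q$. The inequality $|Q|2^{-|Q|}\ge q2^{-q}$ now gives the lemma. ∎

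Apply Lemma 1 to a code with the largest message length $m$. Draw $b$ uniformly, and use the comparator $S_b=S(x(b))$ from Proposition 3.

*Sequential codes.* Let $T\le m$. In round $t$, the adversary draws from $D_{M,b_t}$ with $M=M_{b_{<t}}$, using fresh randomness. For each $b$, this adversary is oblivious. Given $b_{<t}$, the bit $b_t$ is uniform and independent of $S_t$. By (5), the player earns at most $\mathbb Ev_M$ in expectation. By (4), the comparator earns at least $\mathbb Ev_M+\theta\Delta$. Thus (3) gives regret at least $\theta\Delta T$.

*Ordinary codes.* In each round, the adversary draws a uniform index $I_t\in[m]$ and then draws from $D_{M,b_{I_t}}$ with $M=M_{I_t}$. For each $b$, this adversary is i.i.d. The comparator again earns at least $\mathbb Ev_M+\theta\Delta$.

Condition on $I_1,\dots,I_t$. If $I_t$ has not appeared before, then $b_{I_t}$ is uniform and independent of $S_t$, so the player's expected reward is at most $v_M$. Otherwise it is at most $v_M+\Delta/4$. A repeat has probability at most $T/m$. For $T\le2\theta m$, the regret is therefore at least
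$$\Big(\theta-\frac{T}{4m}\Big)\Delta T\ge\frac{\theta\Delta T}2.$$

In both cases, for every $T\le\epsilon_0m$ the regret is at least $\theta\Delta T/2=4\epsilon_0(rk/n)T$. Taking $r=\lfloor n/(2k)\rfloor>n/(4k)$ makes this larger than $\epsilon_0T$. Taking $r=1$ makes the adversary $q$-bounded and the regret larger than $\epsilon_0(k/n)T$. ∎

### D.2 Proof of Theorem 4(b)

Let $V=\mathbb F_p^m\times\mathbb F_p$ and $k=p^m$. Draw $b\in\mathbb F_p^m$ uniformly, and put $S_b=\{(z,\langle b,z\rangle):z\in\mathbb F_p^m\}$.

In round $t\le m$, divide the vertices $(z,a)$ into planes by fixing every coordinate of $z$ except $z_t$. Divide each plane into the $p$ lines on which $a-b_tz_t$ is constant. Color each line by an independent uniform bijection to $[p]$. The components are the color classes within each plane. The set $S_b$ contains a whole line in every plane, so it earns reward one.

The set $S_t$ is independent of $b_t$ and of the current colorings. Fix it, and consider a plane containing $py$ seeds, of which $py_j$ lie on line $j$. Given $b_t$, each color class of this plane is missed with probability
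$$\prod_j(1-y_j)\ge e^{-y}-\tfrac12\sum_jy_j^2,$$
because $0\le e^{-y_j}-(1-y_j)\le y_j^2/2$ and all factors lie in $[0,1]$.

Two distinct points share a line with probability at most $1/p$, so $\mathbb E\sum_jy_j^2\le(y+y^2)/p$. Also $e^{-y}\ge(2-y)/e$. For $y\le2$, the probability of a miss is thus at least $(2-y)/e-3/p$. This bound holds trivially for $y>2$.

The average of $y$ over the planes is one. The player's expected reward is therefore at most $1-1/e+3/p$. Choose $p$ and $\epsilon>0$ with $3/p+\epsilon<\alpha-(1-1/e)$, and apply (3) with $T=m$. ∎

### D.3 Proof of Theorem 5

Choose distinct vertices $v_{j,\pm1}$ for $j\in[k]$, and draw $b\in\{\pm1\}^k$ uniformly. In each round, choose a uniform $j$ and open exactly the edges leaving $v_{j,b_j}$. The set $S_b=\{v_{j,b_j}:j\in[k]\}$ always earns one. A player who misses the chosen vertex earns $k/n\le\frac12$.

Before round $t$, at most $t-1$ bits of $b$ have been revealed. Given the past, each previously chosen vertex is chosen again with probability $1/k$, and every other vertex is chosen with probability at most $1/(2k)$. The player therefore seeds the chosen vertex with probability at most $\frac12+\frac{t-1}{2k}\le\frac34$. The expected regret in each round is at least $\frac18$, and (3) applies. ∎

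## Appendix E. Proof of Proposition 1

Let $e_l$ be the $l$th unit message, and put $z^l=x(e_l)+x(0)$. Let $M_i$ be the family of disjoint sets for the all-zero prefix of length $i-1$. For $l\ge i$, both $e_l$ and $0$ have this prefix. Hence
$$\sum_{j\in Q}z^l_j=\mathbf 1\{l=i\}\qquad\text{for }Q\in M_i\text{ and }l\ge i.$$

Define a linear code of length $N^2$ by
$$y_{j,j'}(b)=\sum_{l=1}^mb_l\,z^l_j\,z^{m+1-l}_{j'}.$$
For $Q\in M_i$ and $Q'\in M_{m+1-i}$, we have
$$\sum_{(j,j')\in Q\times Q'}y_{j,j'}(b)=\sum_lb_l\Big(\sum_{j\in Q}z^l_j\Big)\Big(\sum_{j'\in Q'}z^{m+1-l}_{j'}\Big)=b_i.$$
Indeed, the first factor vanishes for $l>i$, the second vanishes for $l<i$, and both equal one for $l=i$.

There are at least $\beta^2N^2$ such products $Q\times Q'$. They are disjoint, and each has at most $q^2$ positions. Corrupting $\beta^2N^2/4$ positions affects at most a quarter of them. Summing over a uniformly chosen product therefore recovers $b_i$ with probability at least $\frac34\ge\frac12+\frac{\beta^2}4$. ∎
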